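\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\kl}[2]{\mathrm{KL}(#1\mid #2)}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\sos}{\preceq_{\mathrm{sos}}}

\title{A Harmonic Mean Threshold for Counting\\ the Components of a Misspecified Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the $k$th subpopulation of a mixture has weight $\pi_k$ and lies within Kullback--Leibler divergence $\rho$ of a member $F_k$ of a parametric family. How large can $\rho$ be before fewer subpopulations can explain the same distribution? We show that the answer is governed by a harmonic mean,
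\[
\rho_\star=\min_k\ \pi_k\Big/\sum_{j\ne k}\frac{\pi_j}{\kl{F_k}{F_j}} .
\]
For every family, $\rho_\star$ bounds the threshold from above. It equals the threshold up to a constant factor for exponential families with uniformly well-conditioned Fisher information, and for Gaussians with covariance eigenvalues in a fixed range, provided the divergences between components exceed a constant multiple of $\log(2+1/\rho_\star)$. The constants do not depend on the dimension, the weights or the number of components. For the first class of families, the factor tends to one when the divergences are large relative to $\rho_\star+\log(2+1/\rho_\star)$. We give a pruning rule that attains these bounds from finite samples when $\rho$ is known and the divergences are also at least logarithmic in the inverse of the smallest weight. For product families in the first class and fixed $\rho$, the whole procedure runs in polynomial time.
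\end{abstract}

\section{Introduction}

When a mixture model is used to discover cell types or other subpopulations, the number of components is itself a scientific conclusion. It is a fragile one. The component family is rarely exactly right, and likelihood-based methods then respond to more data by adding components (Cai, Campbell and Broderick, 2021).

A natural remedy is to tolerate a stated amount of misfit. The coarsened posterior (Miller and Dunson, 2019) and the method of Choi, Spencer and Miller (2026) place the tolerance on the whole mixture. Li and Huggins (2024) proposed placing a tolerance $\rho$ on each component, and Li et al.\ (2026) extended this idea to other latent variable models. Both papers prove consistency. However, their conditions concern the limits of the fitted models, and they exclude small models by assuming a gap at the level of the whole mixture. This leaves open which subpopulations can be recovered at all, and how much is gained by working at the component level.

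Other work addresses neighboring questions. Gassiat and Naulet (2026) study minimax order estimation for Gaussian location mixtures. Aragam et al.\ (2020) give sufficient conditions for identifying nonparametric mixtures. Dmitriev et al.\ (2024) allow a global fraction of outliers and return a list that may contain spurious components. Bhattacharyya, Kannan and Kumar (2022) and Diakonikolas et al.\ (2023) cluster components of bounded covariance in polynomial time. The latter paper requires every pair of means to be of order $\alpha^{-1/2}$ standard deviations apart, where $\alpha$ is the smallest weight. That is optimal for the worst configuration of means and weights, but it does not identify the limit for a given configuration.

In this paper we find that limit under component-level Kullback--Leibler misspecification. Component $j$ can hide a mass of about $\rho\pi_j/\kl{F_k}{F_j}$ that looks like component $k$, and these capacities add. So the condition for recovering component $k$ should be
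\begin{equation}\label{eq:law}
\pi_k>\rho\sum_{j\ne k}\frac{\pi_j}{\kl{F_k}{F_j}} .
\end{equation}
Necessity follows from convexity. Sufficiency is harder, because the true components may be deformed arbitrarily within their tolerance, and a competing explanation may move, split and reweight all of them. Under a testing condition on the family and a logarithmic separation condition, we prove that \eqref{eq:law} is sufficient up to a constant factor (Theorem~\ref{thm:limit}). For well-conditioned exponential families, the factor tends to one as the divergences become large relative to $\rho+\log(2+1/\rho)$ (Corollary~\ref{cor:sharp}).

The proof gives a procedure, which prunes an overfitted list of components and estimates no densities (Theorem~\ref{thm:prune}). For well-conditioned product families, fixed $\rho$ and divergences of order at least $\log(2/\alpha)$, we implement it in polynomial time, arbitrarily close to the boundary \eqref{eq:law} (Theorem~\ref{thm:poly}). The threshold also measures the value of a component-level tolerance. With $K$ components on a line, it can be of order $K$ times larger than any usable mixture-level tolerance.

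\section{Setting and Motivation}\label{sec:setting}

Let $\{F_\phi:\phi\in\Phi\}$ be a family with positive densities $f_\phi$. Write $D(a,b)=\kl{F_a}{F_b}$, and assume $0<D(a,b)<\infty$ for $a\ne b$. A parameter $\theta=(\pi,\phi_1,\dots,\phi_K)$ has positive weights and distinct components. We abbreviate $F_k=F_{\phi_k}$, $D_{kj}=D(\phi_k,\phi_j)$ and $G_\theta=\sum_k\pi_kF_k$. The distributions that $\theta$ explains with tolerance $\rho>0$ are
\[
\cP_\rho(\theta)=\Big\{\sum_{k=1}^K\pi_kP_k:\ \kl{P_k}{F_k}\le\rho\text{ for all }k\Big\}.
\]
Nothing else is assumed about the $P_k$. We observe independent $x_1,\dots,x_N$ from some $P_o\in\cP_\rho(\theta_o)$ and want the number $K_o$ of components of $\theta_o$.

A subpopulation can be subdivided, so the data can only be expected to rule out explanations with \emph{fewer} components; compare Donoho (1988). Define the \emph{critical tolerance}
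\[
\rho_c(\theta)=\inf\{\rho:\ \cP_\rho(\theta)\cap\cP_\rho(\theta')\ne\emptyset\text{ for some $\theta'$ with fewer than $K$ components}\}.
\]
If $\rho<\rho_c(\theta_o)$, then $K_o$ is the size of the smallest explanation of $P_o$, whatever form the misspecification takes. If $\rho>\rho_c(\theta_o)$, some admissible $P_o$ is also generated by fewer subpopulations, and no sample size can distinguish the two accounts. We compare $\rho_c$ with
\[
\rho_k=\pi_k\Big/\sum_{j\ne k}\frac{\pi_j}{D_{kj}},\qquad \rho_\star=\min_k\rho_k ,
\]
which are infinite when $K=1$. Thus $\rho_k$ is the odds $\pi_k/(1-\pi_k)$ times a weighted harmonic mean of the divergences from component $k$ to the others.

A small example shows why a new procedure is needed. The criterion of Li and Huggins (2024) fits a model for each $K$ and assigns observations using the fitted conditional probabilities. In the large-sample limit it selects the smallest model whose assigned components are all within the cutoff of the fitted ones. Take the family $N(\phi,1)$, a large $t$, and
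\[
P_o=(1-t^{-3/2})\big\{(1-2t^{-4})N(0,1)+2t^{-4}N(t^2,1)\big\}+t^{-3/2}N(t,1).
\]
By convexity $P_o\in\cP_1(\theta_o)$, where $\theta_o$ has means $0$ and $t$, and $\rho_\star\ge t^{1/2}/2$. Theorem~\ref{thm:poly} below recovers both subpopulations. However, every two-component fit with means within $t/4$ of the truth assigns the remote tail of the abundant subpopulation to the rare one, whose discrepancy is then at least $t^{3/2}/20-1$ (Appendix~\ref{app:example}). The one-component maximum likelihood fit has discrepancy at most $1+t^{1/2}/2$, and the three-component fit is exact. So in the limit, no cutoff selects such a two-component fit.

\section{Model Selection by Harmonic Pruning}\label{sec:method}

We start from a finite \emph{dictionary} $\cL\subset\Phi$ that contains a point near each true component and possibly many spurious points. Overfitting and then reducing is a familiar strategy (Aragam et al., 2020; Guha, Ho and Nguyen, 2021). Our reduction checks an empirical version of \eqref{eq:law} at each candidate.

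The method uses a metric $d$ on $\Phi$ and constants $\tau\in[0,1)$ and $\gamma\in(0,1)$, all specified by Assumption~\ref{ass} below. It also uses a radius $R>0$. Let
\[
A_{ab}=\{x:\log f_a(x)-\log f_b(x)>\tau D(a,b)\},
\]
and let $\hat b(x)$ maximize $f_b(x)$ over $b\in\cL$, with a fixed rule for ties. For $a\in\cL$ define
\[
B_a=\bigcap_{b\in\cL:\ d(a,b)\ge R}A_{ab},\qquad
u_a(x)=\begin{cases}1/D(a,\hat b(x))&\text{if }d(a,\hat b(x))\ge R,\\ 0&\text{otherwise.}\end{cases}
\]
The set $B_a$ contains the observations that look typical of $F_a$ against every distant candidate. Its probability plays the role of the left side of \eqref{eq:law}. The mean of $\rho u_a$ plays the role of the right side.

\begin{algo}[Harmonic pruning]\label{alg:prune}
The inputs are $\rho$, $R$, $\delta\in(0,1)$ and a dictionary of size at most $M$.
\begin{enumerate}
\item Keep each $a\in\cL$ for which
\[
\sum_{n=1}^N\big\{\mathbf 1_{B_a}(x_n)-\gamma^{-6}\rho\,u_a(x_n)\big\}>\frac{2}{1-\gamma}\log\frac{2M}{\delta}.
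\]
\item Return a maximal set of kept candidates with pairwise distances at least $4R$. Let $\hat K$ be its size.
\end{enumerate}
\end{algo}

\section{The Threshold for Model Selection}

\subsection{A General Result}

We make one assumption, and it concerns only the parametric family.

\begin{assumption}[$\gamma$]\label{ass}
There are a metric $d$ and constants $\tau\in[0,1)$ and $\eta\in(0,1/4]$ such that the following hold whenever $a\ne b$ and $\max\{d(a,a'),d(b,b')\}\le\eta\,d(a,b)$.
\begin{enumerate}
\item[(a)] The divergence is comparable to a squared metric: $d(a,b)^2\le D(a,b)\le d(a,b)^2/\eta$.
\item[(b)] The divergence is stable: $\gamma D(a,b)\le D(a',b')\le D(a,b)/\gamma$.
\item[(c)] Likelihood ratio tests are stable: $F_{a'}(A_{ab}^c)\le e^{-\eta D(a,b)}$ and $F_{b'}(A_{ab})\le e^{-\gamma D(a,b)}$.
\end{enumerate}
\end{assumption}

Part (c) asks for tests between balls, as in the theory of Le Cam and Birg\'e (see Birg\'e, 2006). When $\gamma$ is near one, their second error has nearly the exponent in Stein's lemma. Write $d_{kj}=d(\phi_k,\phi_j)$ and $\Delta=\min_{j\ne k}d_{kj}$, with $\Delta=\infty$ if $K=1$. Unless we say otherwise, $C$ denotes a sufficiently large constant that depends only on $\gamma$ and $\eta$.

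\begin{theorem}\label{thm:limit}
Let $\theta$ have $K\ge2$ components.
\begin{enumerate}
\item[(a)] For every family and every $k$, we have $G_\theta\in\cP_{\rho_k}(\theta')$ for some $\theta'$ with components $\phi_j$, $j\ne k$. Hence $\rho_c\le\rho_\star$.
\item[(b)] If Assumption~\ref{ass}$(\gamma)$ holds and $\Delta^2\ge C\log(2+1/\rho_\star)$, then
\[
\rho_c\ \ge\ \min\{\gamma^{11}\rho_\star,\ \Delta^2/C\}\ \ge\ \min\{\gamma^{11},\eta/C\}\,\rho_\star .
\]
\end{enumerate}
\end{theorem}

The finite-sample result applies to each component separately. For $M\ge1$ put
\[
\Lambda(M)=\rho+\log(2+1/\rho)+\log M .
\]
Say that $\cL$ \emph{covers} $\theta$ if each $\phi_k$ is within distance $r=\eta^2R/2$ of a point of $\cL$.

\begin{theorem}\label{thm:prune}
Suppose Assumption~\ref{ass}$(\gamma)$ holds and $P_o\in\cP_\rho(\theta_o)$, where $\theta_o=(\pi,\phi_1,\dots,\phi_{K_o})$. Let $\cL$ be independent of the data, have size at most $M$ and cover $\theta_o$, and let $R^2\ge C\Lambda(M)$. With probability at least $1-\delta$, Algorithm~\ref{alg:prune} has the following properties.
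\begin{enumerate}
\item[(a)] Every returned point is at distance less than $2R$ from some $\phi_j$, and $\hat K\le K_o$.
\item[(b)] Exactly one returned point is at distance less than $2R$ from $\phi_k$, for every $k$ such that
\[
\rho\le\gamma^{11}\rho_k,\qquad \min_{j\ne k}d_{kj}\ge8R,\qquad N\pi_k\ge C\log(2M/\delta).
\]
\end{enumerate}
In particular, $\hat K=K_o$ on this event if every $k$ satisfies these three conditions.
\end{theorem}

Both theorems rest on two population inequalities (Lemma~\ref{lem:key}). A candidate far from all components of a covered explanation of $P_o$ fails the pruning test, however much those components overlap. A candidate near a separated component that satisfies \eqref{eq:law} with some margin passes it. Applying the two inequalities to two different explanations shows that the second must have a component near each component of the first. A counting argument removes the dependence on $K$ that a union bound would introduce.

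It remains to verify the assumption and to construct the dictionary.

\subsection{Choice of Component Family}

Call an exponential family $f_\phi=\exp\{\langle\phi,T\rangle-\psi(\phi)\}$ \emph{$\kappa$-regular} if $\Phi\subset\R^p$ is convex and $I\preceq\nabla^2\psi\preceq\kappa I$ on $\Phi+\Phi-\Phi$. The family $N(\phi,I)$ is $1$-regular. After rescaling $T$, families of independent Poisson or Bernoulli coordinates with natural parameters in a fixed compact interval are $\kappa$-regular, with $\kappa$ independent of $p$.

\begin{proposition}\label{prop:exp}
A $\kappa$-regular family satisfies Assumption~\ref{ass}$(\gamma)$ for every $\gamma\in(0,1)$, with $d(a,b)=\|a-b\|/\sqrt2$, $\tau=(1+\gamma)/2$ and $\eta=(1-\gamma)^2/(32\kappa)$.
\end{proposition}

\begin{proposition}\label{prop:gauss}
The family $\{N(\mu,\Sigma):\mu\in\R^p,\ I\preceq\Sigma\preceq\kappa I\}$ satisfies Assumption~\ref{ass}$(\gamma)$ for some $\gamma$ and $\eta$ that depend only on $\kappa$.
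\end{proposition}

Taking $\gamma^{11}=1-\eps$ in Proposition~\ref{prop:exp} and Theorem~\ref{thm:limit} identifies the leading constant.

\begin{corollary}\label{cor:sharp}
For a $\kappa$-regular family and $\eps\in(0,1)$, there is $C=C(\kappa,\eps)$ such that
\[
(1-\eps)\rho_\star\le\rho_c\le\rho_\star\qquad\text{whenever}\qquad \Delta^2\ge C\{\rho_\star+\log(2+1/\rho_\star)\}.
\]
\end{corollary}

Neither term in the separation condition can be dropped. Consider $N(0,1)$ and $N(t,1)$ with weights $1-w$ and $w$. If $w=1/2$, the single component $N(t/2,1)$ shows that $\rho_c\le t^2/8=\rho_\star/4$. If $w=e^{-2t^2}$, then $\Delta^2\asymp\log(1/\rho_\star)$, while $\rho_c\le\chi^2(G_\theta\mid N(0,1))\le w^2e^{t^2}=o(\rho_\star)$ as $t\to\infty$.

\subsection{Constructing the Dictionary}

The next result adapts a packing argument from list-decodable estimation (Diakonikolas, Kane and Stewart, 2018).

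\begin{proposition}\label{prop:dict}
Suppose Assumption~\ref{ass}$(\gamma)$ holds and the sets $\{f_a>f_b\}$ form a class of Vapnik--Chervonenkis dimension at most $\nu$, where $\nu\ge1$. Let $P_o\in\cP_\rho(\theta_o)$, $\min_k\pi_k\ge\alpha$ and $R^2\ge C\Lambda(1/\alpha)$. From
\[
N\ge C\{\nu\alpha^{-2}\log(2/\alpha)+\alpha^{-1}\log(1/\delta)\}
\]
observations, one can construct a dictionary of size at most $\lceil4/\alpha\rceil$ that covers $\theta_o$ with probability at least $1-\delta$.
\end{proposition}

For a $p$-parameter exponential family we may take $\nu=p+1$. Use half of the sample for the dictionary and half for pruning. This recovers $K_o$ with high probability whenever $\rho\le\gamma^{11}\rho_\star$ and $\Delta^2\ge C\Lambda(1/\alpha)$, from a sample size linear in $p$.

\section{Practical Considerations}

\subsection{Computation}

Pruning takes $O(NM^2)$ operations once the densities and divergences are evaluated, but Proposition~\ref{prop:dict} searches all of $\Phi$. For product families the search can be avoided.

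\begin{theorem}\label{thm:poly}
Fix $\rho>0$, $\eps\in(0,1)$ and a one-parameter $\kappa$-regular family on a nondegenerate closed interval $\Phi_0$. Let the component family be its $p$-fold product, with $\Phi=\Phi_0^p$. There are a constant $C$, independent of $p$, $\alpha$ and $K_o$, and a randomized algorithm with the following guarantee. Suppose $P_o\in\cP_\rho(\theta_o)$ and
\[
\rho\le(1-\eps)\rho_\star,\qquad \min_k\pi_k\ge\alpha,\qquad \Delta^2\ge C\log(2/\alpha),\qquad N\ge Cp^8/\alpha^2 .
\]
Given $\alpha$ and the data, the algorithm runs in polynomial time. With probability at least $0.9$ it returns exactly $K_o$ points, one within $\Delta/4$ of each true component.
\end{theorem}

We ignore rounding error, and count an evaluation of the one-parameter log-partition function, its derivative or the inverse of that derivative as one operation. The degree of the polynomial is an absolute constant.

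The algorithm uses the fact that \eqref{eq:law} limits crowding: only $O(s^2)$ components can lie in a ball of radius $s\ge1$. Filtering pairs of observations by their eighth moments therefore raises the share of a target component from about $1/\beta$ to about $\beta^{-7/8}$, and this step can be iterated. The pair filter is due to Diakonikolas et al.\ (2022), and it builds on the moment certificates of Hopkins and Li (2018) and Kothari, Steinhardt and Steurer (2018). Liu and Li (2022) use recursive localization for correctly specified Gaussian mixtures. Our contribution is to show that \eqref{eq:law} makes a filter of fixed degree contract under misspecification.

\subsection{Choosing $\rho$}

Li and Huggins (2024) suggest looking for a wide range of cutoffs that select the same model. The set kept by Algorithm~\ref{alg:prune} shrinks as $\rho$ grows. So if all the conditions of Theorem~\ref{thm:prune} hold at two cutoffs with the same $R$ and $\cL$, its proof gives $\hat K=K_o$ at every intermediate cutoff, with probability at least $1-2\delta$. Subject to those conditions, the stable range extends from the true misspecification level to $\gamma^{11}\rho_\star$. Other stable ranges may exist, and we do not give a rule for choosing among them.

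\section{Examples}

\paragraph{Component-level and mixture-level tolerances.}
Moving the weight of component $k$ to component $j$ gives a $\theta'$ with $\kl{G_\theta}{G_{\theta'}}\le\pi_kD_{kj}$. A rule that accepts any mixture within divergence $\rho$ of the data distribution therefore loses a component of $G_\theta$ once $\rho\ge\bar\rho=\min_{j\ne k}\pi_kD_{kj}$. Working at the component level replaces the nearest-neighbor divergence in $\bar\rho$ by a harmonic mean. For $K$ equally weighted components $N(\phi_k,I)$ with spacing $t$, we have $\bar\rho=t^2/(2K)$. Summing inverse squared distances gives the following orders, in any ambient dimension that contains the arrangement.
\begin{center}
\begin{tabular}{lcccc}
\hline
Means & line & square grid & cubic grid & simplex\\ \hline
$\rho_\star$ & $t^2$ & $t^2/\log K$ & $t^2/K^{1/3}$ & $t^2/K$\\
$\rho_\star/\bar\rho$ & $K$ & $K/\log K$ & $K^{2/3}$ & $1$\\ \hline
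\end{tabular}
\end{center}
Theorem~\ref{thm:limit} gives $\rho_c\asymp\rho_\star$ in every column when $t^2\ge C\log K$. On the line, $t^2\ge C$ suffices.

\paragraph{How many subpopulations can be resolved.}
Applying Theorem~\ref{thm:limit}(a) to the lightest component shows that $\rho<\rho_c$ forces $K<1+\max_{j,k}D_{kj}/\rho$, for every family and in every dimension.

\paragraph{Bounded discrepancies.}
The proof of Theorem~\ref{thm:limit}(a) applies to any discrepancy that is convex in its first argument and vanishes only between equal distributions. Suppose the discrepancy is at most $B$, as for total variation or a maximum mean discrepancy with a bounded characteristic kernel. Then the critical tolerance is at most $B\pi_k/(1-\pi_k)$ for every $k$. With such a discrepancy, no amount of separation compensates for a small weight.

\begin{thebibliography}{99}\small
\bibitem{as} Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. \emph{Discrete Applied Mathematics} 47.
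\bibitem{adxr} Aragam, B., Dan, C., Xing, E. P. and Ravikumar, P. (2020). Identifiability of nonparametric mixture models and Bayes optimal clustering. \emph{Annals of Statistics} 48.
\bibitem{bkk} Bhattacharyya, C., Kannan, R. and Kumar, A. (2022). How many clusters? An algorithmic answer. \emph{SODA}.
\bibitem{birge} Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Annales de l'IHP Probabilit\'es et Statistiques} 42.
\bibitem{ccb} Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. \emph{ICML}.
\bibitem{csv} Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. \emph{STOC}.
\bibitem{csm} Choi, J., Spencer, N. A. and Miller, J. W. (2026). Robust model comparison using likelihood as data. arXiv:2602.23355.
\bibitem{dkkpp} Diakonikolas, I., Kane, D. M., Karmalkar, S., Pensia, A. and Pittas, T. (2022). List-decodable sparse mean estimation via difference-of-pairs filtering. arXiv:2206.05245.
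\bibitem{dkklt} Diakonikolas, I., Kane, D. M., Kongsgaard, D., Li, J. and Tian, K. (2021). List-decodable mean estimation in nearly-PCA time. \emph{NeurIPS}. arXiv:2011.09973.
\bibitem{dklp} Diakonikolas, I., Kane, D. M., Lee, J. C. H. and Pittas, T. (2023). Clustering mixtures of bounded covariance distributions under optimal separation. arXiv:2312.11769.
\bibitem{dks} Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. \emph{STOC}.
\bibitem{dm} Dmitriev, D., Buhai, R.-D., Tiegel, S., Wolters, A., Novikov, G., Sanyal, A., Steurer, D. and Yang, F. (2024). Robust mixture learning when outliers overwhelm small groups. arXiv:2407.15792.
\bibitem{don} Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Annals of Statistics} 16.
\bibitem{gn} Gassiat, \'E. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.
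\bibitem{ghn} Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. \emph{Bernoulli} 27.
\bibitem{hl} Hopkins, S. B. and Li, J. (2018). Mixture models, robustness, and sum of squares proofs. \emph{STOC}.
\bibitem{kss} Kothari, P. K., Steinhardt, J. and Steurer, D. (2018). Robust moment estimation and improved clustering via sum of squares. \emph{STOC}.
\bibitem{lh} Li, J. and Huggins, J. H. (2024). Structurally aware robust model selection for mixtures. arXiv:2403.00687.
\bibitem{acdc} Li, J., Nguyen, N., Lai, M., Paschalidis, I. Ch. and Huggins, J. H. (2026). Robust model selection for discovery of latent mechanistic processes. arXiv:2602.22062.
\bibitem{ll} Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}.
\bibitem{md} Miller, J. W. and Dunson, D. B. (2019). Robust Bayesian inference via coarsening. \emph{Journal of the American Statistical Association} 114.
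\end{thebibliography}

\appendix

\section{Technical Lemmas}

We write $Ph=\int h\,dP$. The Donsker--Varadhan inequality states that $Qh\le\kl QF+\log Fe^h$.

\begin{lemma}\label{lem:dv}
If $\kl QF\le\rho$ and $F(A)\le Me^{-s}$, where $M\ge1$ and $s\ge C\Lambda(M)$, then $Q(A)\le\rho/(\gamma s)$.
\end{lemma}

\begin{proof}
Let $\xi=(1-\gamma)/(1+\gamma)$. For large $C$ we have $Me^{-\xi s}\le\xi\rho$. Taking $h=(1-\xi)s\mathbf 1_A$ gives
\[
(1-\xi)s\,Q(A)\le\rho+\log(1+Me^{-\xi s})\le(1+\xi)\rho .
\]
Finally, $(1+\xi)/(1-\xi)=1/\gamma$.
\end{proof}

\begin{lemma}\label{lem:growth}
Under Assumption~\ref{ass}(a), if $\rho\le\rho_\star$, then for all $k$, $b\in\Phi$ and $s>0$,
\[
\sum_{j:\ d_{kj}\le s}\pi_j\le\pi_k\Big(1+\frac{s^2}{\eta\rho}\Big),\qquad
\#\{j:d(b,\phi_j)\le s\}\le1+\frac{4s^2}{\eta\rho}.
\]
\end{lemma}

\begin{proof}
The first bound follows from $\sum_{j\ne k}\pi_j/D_{kj}\le\pi_k/\rho$ and $D_{kj}\le d_{kj}^2/\eta$. For the second, apply the first with radius $2s$ to the lightest component in the ball.
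\end{proof}

The main lemma measures the size of the dictionary locally. Put $\zeta=\eta^3/72$ and, for $a\in\cL$,
\[
M_a=\sum_{b\in\cL}e^{-\zeta d(a,b)^2},\qquad\text{so that}\qquad 1\le M_a\le|\cL| .
\]

\begin{lemma}\label{lem:key}
Suppose Assumption~\ref{ass}$(\gamma)$ holds, $P\in\cP_\rho(\theta)$ and $\cL$ covers $\theta$. Let $a\in\cL$ and $R^2\ge C\Lambda(M_a)$.
\begin{enumerate}
\item[(i)] If $d(a,\phi_j)\ge2R$ for all $j$, then $P(B_a)\le\gamma^{-5}\rho\,Pu_a$.
\item[(ii)] If $d(a,\phi_k)\le r$, $\min_{j\ne k}d_{kj}\ge R$ and $\rho\le\gamma^{11}\rho_k$, then $P(B_a)\ge\gamma\pi_k\ge\gamma^{-7}\rho\,Pu_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $P=\sum_j\pi_jP_j$ with $\kl{P_j}{F_j}\le\rho$, and choose $l_j\in\cL$ with $d(l_j,\phi_j)\le r=\eta^2R/2$. Every exponent to which we apply Lemma~\ref{lem:dv} is at least a constant multiple of $R^2$, so that lemma applies for large $C$. We also use $\rho/R^2\le1/C$.

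\emph{Distant assignments are rare.} We claim that for $s\ge\eta\max\{R,d(a,\phi_j)/2\}$,
\begin{equation}\label{eq:assign}
P_j\{d(\hat b(x),\phi_j)>s\}\le\frac{8\rho}{\gamma\eta s^2}.
\end{equation}
Let $b\in\cL$ have $t=d(b,\phi_j)>s$. Then $d(l_j,b)\ge t/2\ge r/\eta$ and $d(a,b)\le2s/\eta+t\le3t/\eta$. If $\hat b(x)=b$, then $x\notin A_{l_jb}$. Assumption~\ref{ass}(a,c) therefore gives
\[
F_j\{\hat b(x)=b\}\le e^{-\eta t^2/4}\le e^{-\eta s^2/8}\,e^{-\zeta d(a,b)^2}.
\]
The sum over such $b$ is at most $M_ae^{-\eta s^2/8}$, and Lemma~\ref{lem:dv} proves \eqref{eq:assign}.

\emph{Part (i).} Let $U=\sum_j\pi_j/D(a,\phi_j)$. Since $d(a,l_j)\ge R$, we have $B_a\subset A_{al_j}$. By Assumption~\ref{ass}(b,c),
\[
F_j(B_a)\le e^{-\gamma D(a,l_j)}\le e^{-\gamma^2D(a,\phi_j)} .
\]
Applying Lemma~\ref{lem:dv} to each $P_j$ gives $P(B_a)\le\gamma^{-3}\rho U$.

Now use \eqref{eq:assign} with $s=\eta\,d(a,\phi_j)$. With $P_j$-probability at least $\gamma$, we have $d(\hat b(x),\phi_j)\le s$. On this event $d(a,\hat b(x))\ge R$, and $D(a,\hat b(x))\le D(a,\phi_j)/\gamma$ by Assumption~\ref{ass}(b). Hence $Pu_a\ge\gamma^2U$, which proves (i).

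\emph{Part (ii).} By Assumption~\ref{ass}(a,c),
\[
F_k(B_a^c)\le\sum_{b\in\cL:\ d(a,b)\ge R}e^{-\eta d(a,b)^2}\le M_ae^{-\eta R^2/2}.
\]
Lemma~\ref{lem:dv} gives $P_k(B_a^c)\le2\rho/(\gamma\eta R^2)\le1-\gamma$, so $P(B_a)\ge\gamma\pi_k$.

For $j\ne k$, use \eqref{eq:assign} with $s=\eta d_{kj}$, which is allowed because $d(a,\phi_j)\le2d_{kj}$. If $d(\hat b(x),\phi_j)\le s$, then $D(a,\hat b(x))\ge\gamma D_{kj}$ by Assumption~\ref{ass}(b). In every case $u_a\le R^{-2}$. Since $s^2\ge\eta^3D_{kj}$,
\[
P_ju_a\le\frac1{\gamma D_{kj}}+\frac{8\rho}{\gamma\eta^4D_{kj}R^2}\le\frac1{\gamma^2D_{kj}} .
\]
Adding the term $j=k$ gives
\[
\rho\,Pu_a\le\pi_k\Big(\frac{\rho}{\gamma^2\rho_k}+\frac\rho{R^2}\Big)\le\pi_k(\gamma^9+1/C)\le\gamma^8\pi_k .\qedhere
\]
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:limit}}

\textbf{Proof of part (a).} For $j\ne k$ put $w_j=\rho_k\pi_j/D_{kj}$, so that $\sum_{j\ne k}w_j=\pi_k$. Let $\pi_j'=\pi_j+w_j$ and $Q_j=(\pi_jF_j+w_jF_k)/\pi_j'$. Then $G_\theta=\sum_{j\ne k}\pi_j'Q_j$, and convexity gives $\kl{Q_j}{F_j}\le w_jD_{kj}/\pi_j'\le\rho_k$.

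\medskip\noindent\textbf{Proof of part (b).} We first show that $\rho_c\ge\rho$ whenever
\begin{equation}\label{eq:suff}
\rho\le\gamma^{11}\rho_\star\quad\text{and}\quad\Delta^2\ge C_1\Lambda(1),
\end{equation}
for a large constant $C_1$. Suppose that $P\in\cP_\rho(\theta)\cap\cP_\rho(\theta')$, where $\theta'$ has $K'<K$ components. Set $R=\Delta/4$, and let $\cL$ consist of the components of $\theta$ and $\theta'$. It covers both parameters.

Call $j$ \emph{matched} if some component of $\theta'$ is at distance less than $2R$ from $\phi_j$, and choose one such component as its partner. Different indices have different partners. So there are $h\ge1$ unmatched indices, and the number of components of $\theta'$ that are not partners is $K'-(K-h)<h$.

We look for an unmatched $k$ at which $M_{\phi_k}$ is small. By Lemma~\ref{lem:growth}, every $b\in\Phi$ satisfies
\[
\sum_je^{-\zeta d(b,\phi_j)^2/4}=\int_0^\infty\frac\zeta4e^{-\zeta y/4}\,\#\{j:d(b,\phi_j)^2\le y\}\,dy\le H:=1+\frac{16}{\zeta\eta\rho}.
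\]
Let $k$ be unmatched. The components of $\theta$ contribute at most $H$ to $M_{\phi_k}$. So do the partners, because the partner of $j$ is at distance at least $d_{kj}/2$ from $\phi_k$. Each remaining component of $\theta'$ contributes at most $H$ to the sum of $M_{\phi_k}$ over all unmatched $k$, and there are fewer than $h$ of them. Hence some unmatched $k$ has $M_{\phi_k}\le3H$.

Since $\Lambda(3H)\le C\Lambda(1)$, Lemma~\ref{lem:key} applies at $a=\phi_k$ when $C_1$ is large. Part (i) for $\theta'$ and part (ii) for $\theta$ give
\[
0<P(B_a)\le\gamma^{-5}\rho\,Pu_a\le\gamma^2P(B_a),
\]
a contradiction. The sets $\cP_\rho$ increase with $\rho$, so \eqref{eq:suff} implies $\rho_c\ge\rho$.

Next take a closest pair, ordered so that $\pi_k\le\pi_j$. Then $\rho_\star\le\pi_kD_{kj}/\pi_j\le\Delta^2/\eta$, which gives the second inequality in (b). It also shows that $\rho=\min\{\gamma^{11}\rho_\star,\Delta^2/(2C_1)\}$ is at least a constant multiple of $\rho_\star$. Thus $\log(2+1/\rho)\le C_2\log(2+1/\rho_\star)$ for a constant $C_2\ge1$. With $C=2C_1C_2$, the hypothesis of (b) implies \eqref{eq:suff} for this $\rho$. \qed

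\subsection{Proof of Theorem~\ref{thm:prune}}

Condition on $\cL$. Let $\lambda=(1-\gamma)/2$ and $t=\lambda^{-1}\log(2M/\delta)$. For $a\in\cL$ put $V=\gamma^{-6}\rho u_a$ and $Y=\mathbf 1_{B_a}-V$. For large $C$ we have $0\le V\le1$, so $|Y|\le1$ and $Y^2\le\mathbf 1_{B_a}+V$. The candidate is kept when $\sum_nY(x_n)>t$. We use $e^y\le1+y+y^2$ for $|y|\le1$.

Suppose $d(a,\phi_j)\ge2R$ for all $j$. Lemma~\ref{lem:key}(i) gives $P_o(B_a)\le\gamma P_oV$. Hence $P_oY\le-2\lambda P_oV$ and $P_oY^2\le2P_oV$, so $P_oe^{\lambda Y}\le1$. The probability of keeping $a$ is at most $e^{-\lambda t}=\delta/(2M)$.

Suppose $k$ satisfies the conditions in (b), and take $a=l_k\in\cL$ within $r$ of $\phi_k$. Lemma~\ref{lem:key}(ii) gives $P_oV\le\gamma P_o(B_a)$. Hence $P_oY\ge2\lambda P_o(B_a)$ and $P_oY^2\le2P_o(B_a)$, so $P_oe^{-\lambda Y/2}\le1-\lambda^2\gamma\pi_k/2$. The probability of discarding $l_k$ is at most
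\[
\exp(\lambda t/2-N\lambda^2\gamma\pi_k/2)\le\delta/(2M).
\]

These $l_k$ are distinct, so with probability at least $1-\delta$ no error of either kind occurs. On this event every kept candidate is at distance less than $2R$ from some $\phi_j$. Two returned points cannot be this close to the same $\phi_j$, which proves (a) and uniqueness in (b). By maximality, some returned point is within $4R$ of $l_k$. If it is within $2R$ of $\phi_j$, then $d_{kj}\le r+6R<8R$, so $j=k$. \qed

\subsection{Proof of Proposition~\ref{prop:exp}}

Write $h=\|a-b\|$, $D=D(a,b)$, $\xi=1-\gamma$ and $\ell=\log(f_a/f_b)$. Since $D=\psi(b)-\psi(a)-\langle\nabla\psi(a),b-a\rangle$, we have $h^2/2\le D\le\kappa h^2/2$. This proves (a).

The gradients of $D(a,b)$ in $a$ and $b$ are $\nabla^2\psi(a)(a-b)$ and $\nabla\psi(b)-\nabla\psi(a)$. Along the segment from $(a,b)$ to $(a',b')$, each has norm at most $2\kappa h$. So $|D(a',b')-D|\le4\kappa\eta h^2\le8\kappa\eta D\le\xi D$, which proves (b).

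For (c), the parallelogram with vertices $a,b,b',b'+a-b$ lies in $\Phi+\Phi-\Phi$, so
\[
\log F_{b'}e^{\ell}=\psi(b'+a-b)-\psi(b')-\psi(a)+\psi(b)\le\kappa h\|b'-b\|\le2\kappa\eta D .
\]
Markov's inequality gives $F_{b'}(A_{ab})\le e^{-(\tau-2\kappa\eta)D}\le e^{-\gamma D}$. Next,
\[
F_{a'}\ell=D+\langle a-b,\nabla\psi(a')-\nabla\psi(a)\rangle\ge(1-2\kappa\eta)D .
\]
For $s\in[0,1]$, Taylor's theorem gives $\log F_{a'}e^{-s\ell}\le-sF_{a'}\ell+\kappa s^2D$. Therefore
\[
F_{a'}(A_{ab}^c)\le\exp\{-s(\xi/2-2\kappa\eta-\kappa s)D\}.
\]
With $s=\xi/(8\kappa)$, the right side is at most $e^{-s\xi D/4}=e^{-\eta D}$. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}

Let $q_0=1+1/(2\kappa)$, $\Sigma_s=(1-s)\Sigma_a+s\Sigma_b$ and $g(s)=-\log\det\Sigma_s$. For $s\in[0,q_0]$ we have $I/2\preceq\Sigma_s\preceq2\kappa I$. Hence
\[
g''(s)=\|\Sigma_s^{-1/2}(\Sigma_b-\Sigma_a)\Sigma_s^{-1/2}\|_F^2\asymp\|\Sigma_a-\Sigma_b\|_F^2,
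\]
with constants that depend only on $\kappa$. For $q\in\{1/2,q_0\}$, the R\'enyi divergence $D_q(a,b)=(q-1)^{-1}\log\int f_a^qf_b^{1-q}$ equals
\[
\frac q2(\mu_a-\mu_b)^\top\Sigma_q^{-1}(\mu_a-\mu_b)+\frac{g(q)-(1-q)g(0)-qg(1)}{2(q-1)} .
\]
By the remainder formula for linear interpolation, the last term is $qg''(s)/4$ for some $s\in[0,q_0]$. R\'enyi divergences increase with their order. So a suitable multiple $d$ of the metric $(\|\mu_a-\mu_b\|^2+\|\Sigma_a-\Sigma_b\|_F^2)^{1/2}$ satisfies
\[
2d^2\le D_{1/2}\le D\le D_{q_0}\le C_1d^2,\qquad C_1=C_1(\kappa)\ge2 .
\]
Take $\tau=0$ and $\gamma=\eta=(1-1/q_0)/(2C_1)$. Part (a) is immediate, and (b) follows from $1/2\le d(a',b')/d(a,b)\le3/2$. Both $F_a(A_{ab}^c)$ and $F_b(A_{ab})$ are at most $\int(f_af_b)^{1/2}\le e^{-d(a,b)^2}$. H\"older's inequality gives
\[
F_{a'}(E)\le\{e^{D_{q_0}(a',a)}F_a(E)\}^{1-1/q_0}
\]
for every event $E$, and likewise for $b'$. Since $C_1\eta^2\le1/2$, both probabilities in (c) are at most $\exp\{-(1-1/q_0)d(a,b)^2/2\}\le e^{-\gamma D(a,b)}$. \qed

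\subsection{Proof of Proposition~\ref{prop:dict}}

Let $m=\lceil4/\alpha\rceil$, and let $\hat P$ be the empirical distribution. Call $a\in\Phi$ \emph{supported} if $\hat P\{f_a>\max_{b\in B}f_b\}\ge\alpha/4$ for every nonempty set $B$ of at most $m$ points, all at distance more than $r$ from $a$. There cannot be $m+1$ supported points with pairwise distances more than $r$. Comparing each with the others would give $m+1$ disjoint sets of empirical probability at least $\alpha/4$. Let $\cL$ be a maximal set of supported points with pairwise distances more than $r$. It suffices to show that each $\phi_k$ is supported.

For $a=\phi_k$ and $B$ as above, let $E=\{f_a>\max_{b\in B}f_b\}$. Assumption~\ref{ass}(a,c) gives $F_k(E^c)\le me^{-\eta r^2}$. Lemma~\ref{lem:dv} then gives $P_k(E)\ge1/2$, so $P_o(E)\ge\alpha/2$. By Sauer's lemma, intersections of $m$ sets of the form $\{f_a>f_b\}$ cut at most $\Pi=(2eN/\nu)^{\nu m}$ subsets from $2N$ points. The relative deviation inequality (Anthony and Shawe-Taylor, 1993) states that, with probability at least $1-4\Pi e^{-Ny^2/4}$, all such sets satisfy $\hat P(E)\ge P_o(E)-yP_o(E)^{1/2}$. Take $y^2=\alpha/8$. Then $P_o(E)\ge\alpha/2$ implies $\hat P(E)\ge\alpha/4$, and the failure probability is at most $\delta$ at the stated sample size. \qed

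\subsection{Proof of Theorem~\ref{thm:poly}}

Take $\gamma^{11}=1-\eps$ and the constants of Proposition~\ref{prop:exp}. In this proof, constants may also depend on $\rho$ and the one-parameter family. We build a dictionary from half of the sample, whose size we again call $N$. Write $T_n=T(x_n)$ and $\mu_k=\nabla\psi(\phi_k)$. For polynomials in $v\in\R^p$, write $g\sos h$ if $h-g$ is a sum of squares.

We use the following result of Charikar, Steinhardt and Valiant (2017); see also Diakonikolas et al.\ (2021).

\begin{quote}
\emph{List decoding.} For each $\omega\in(0,1/2)$ there are a constant $C_\omega$ and a randomized polynomial-time algorithm with the following property. It is given $\sigma$ and a finite multiset in $\R^p$, of which an unknown fraction at least $\omega$ has second moment matrix at most $\sigma^2I$ about some point $\mu$. It returns at most $C_\omega$ vectors. With probability at least $1/2$, one of them is within $C_\omega\sigma$ of $\mu$.
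\end{quote}

\noindent\textbf{Step 1: properties of the sample.}
Let $z_n$ be the label of $x_n$. The Bretagnolle--Huber inequality gives $\int\min(dP_k,dF_k)\ge e^{-\rho}/2$. So, independently over $n$, we can couple $x_n$ with $x_n'\sim F_{z_n}$ such that $x_n=x_n'$ with probability at least $e^{-\rho}/2$ given $z_n$. Write $A_{kj}=A_{\phi_k\phi_j}$ and $m_k=N\pi_k$, and define
\[
I_k=\Big\{n:z_n=k,\ x_n=x_n'\in\bigcap_{j\ne k}A_{kj}\Big\},\qquad
J_k=\{n:z_n\ne k,\ x_n\notin A_{z_nk}\}.
\]
We claim that there are constants $c_0,C_0>0$ such that, with probability at least $0.99$, for all $k$,
\begin{gather}
\#\{n:z_n=k\}\le2m_k,\qquad|I_k|\ge2c_0m_k,\qquad|J_k|\le C_0m_k,\label{eq:counts}\\
\sum_{n,n'\in I_k}\langle v,T_n-T_{n'}\rangle^8\sos C_0m_k^2\|v\|^8,\qquad
\sum_{n\in I_k}(T_n-\mu_k)(T_n-\mu_k)^\top\preceq C_0m_kI.\label{eq:moments}
\end{gather}

The separation condition gives $F_k(\bigcup_{j\ne k}A_{kj}^c)\le\alpha^{-1}e^{-\eta\Delta^2}\le e^{-\rho}/4$, so $E|I_k|\ge e^{-\rho}m_k/4$. Also $F_j(A_{jk}^c)\le e^{-\eta^2D_{kj}}$. Lemma~\ref{lem:dv} and $\rho\le\rho_k$ give
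\[
E|J_k|\le N\sum_{j\ne k}\frac{\pi_j\rho}{\gamma\eta^2D_{kj}}\le\frac{m_k}{\gamma\eta^2}.
\]
By Chebyshev's inequality, \eqref{eq:counts} fails for a given $k$ with probability at most $C/m_k$.

Given the labels, the vectors $Z_n=T(x_n')-\mu_k$ with $z_n=k$ are independent and identically distributed. Their coordinates are independent and centered. Their moments up to order $16$ are uniformly bounded, because regularity bounds the moment generating function of each coordinate by $e^{\kappa s^2/2}$ for $s\in\Phi_0-\Phi_0$. For independent copies $Z,Z'$, the polynomial $E\langle v,Z-Z'\rangle^8$ contains only monomials with even exponents, and its coefficients are bounded. Each such monomial is a square and has coefficient at least one in $\|v\|^8$. Hence $E\langle v,Z-Z'\rangle^8\sos C\|v\|^8$.

If $N_k$ observations have label $k$, each entry of $N_k^{-2}\sum_{n,n'}(Z_n-Z_{n'})^{\otimes8}$ has mean squared error at most $C/N_k$ as an estimate of the corresponding entry of $E(Z-Z')^{\otimes8}$. So the error tensor has Frobenius norm at most one, except with probability $Cp^8/m_k$. Viewing it as a symmetric matrix acting on $v^{\otimes4}$ shows that its polynomial is $\sos\|v\|^8$. The same argument handles second moments. Discarding the indices outside $I_k$ removes only squares, so \eqref{eq:moments} follows. The total failure probability is at most $Cp^8/(\alpha^2N)\le0.01$. From now on, fix a sample that satisfies \eqref{eq:counts} and \eqref{eq:moments}.

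\medskip\noindent\textbf{Step 2: the algorithm.}
Let $\beta_*$ be a large constant. A \emph{run} with size guess $m$ starts from $S=\{1,\dots,N\}$ and $\beta=N/m$. While $\beta>\beta_*$, it performs the following round.
\begin{enumerate}
\item Maximize $\sum_{n,n'\in S}w_{nn'}$, to additive accuracy one, over $w\in[0,1]^{S\times S}$ subject to
\begin{equation}\label{eq:sdp}
\sum_{n,n'\in S}w_{nn'}\langle v,T_n-T_{n'}\rangle^8\sos\beta^3m^2\|v\|^8 .
\end{equation}
This is a semidefinite program of polynomial size.
\item Draw $n$ uniformly from $S$. Replace $S$ by $S_n=\{n'\in S:w_{nn'}\ge1/2\}$ and $\beta$ by $\beta^{7/8}$. Abandon the run if $S$ is empty.
\end{enumerate}
The run ends by applying list decoding to $(T_n)_{n\in S}$, with $\omega=c_0/\beta_*$ and $\sigma^2=2C_0/c_0$.

\medskip\noindent\textbf{Step 3: one round.}
Fix $k$ and suppose $m\le m_k<2m$. Assume that at the start of a round $|S|\le\beta m$, and that $W=I_k\cap S$ has $|W|\ge c_0m$. The constants $C$ in this step do not depend on $\beta_*$.

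Let $\xi=4C_0/\beta^3\le1$. Define $w'=1$ on $W\times W$ and $w'=(1-\xi)w$ elsewhere. By \eqref{eq:moments}, $w'$ satisfies \eqref{eq:sdp}. Near-optimality of $w$ gives
\[
\sum_{n,n'\in W}(1-w_{nn'})\le\xi|S|^2+1\le Cm^2/\beta,
\]
where we used $m^2/\beta\ge\alpha^3N^2/8\ge1$. So for $n$ uniform on $W$,
\begin{equation}\label{eq:loss}
E|W\setminus S_n|\le Cm/\beta .
\end{equation}

Next we bound $|S_n|$. Put $s=\beta^{3/8}$. By \eqref{eq:counts} and Lemma~\ref{lem:growth}, at most $Cms^2$ indices belong to $J_k$ or have a label $j$ with $d_{kj}\le s$. Let $n'$ be any other index, let $j$ be its label, and let $n\in W$. Then $x_n\in A_{kj}$ and $x_{n'}\in A_{jk}$. Adding the two log-likelihood ratios gives
\[
\langle\phi_k-\phi_j,T_n-T_{n'}\rangle>\tau(D_{kj}+D_{jk})\ge d_{kj}^2 .
\]
Evaluate \eqref{eq:sdp} at $v=\phi_k-\phi_j$, for which $\|v\|^2=2d_{kj}^2$. For this $j$, at most $32\beta^3m^2d_{kj}^{-8}$ such pairs $(n,n')$ have $w_{nn'}\ge1/2$. Summing Lemma~\ref{lem:growth} over dyadic shells gives $\sum_{j:d_{kj}>s}d_{kj}^{-8}\le Cs^{-6}$. Hence, for $n$ uniform on $W$,
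\begin{equation}\label{eq:size}
E|S_n|\le Cm(s^2+\beta^3s^{-6})\le Cm\beta^{3/4}.
\end{equation}

Call the round successful if $|S_n|\le\beta^{7/8}m$ and $|W\setminus S_n|\le\beta^{-1/2}m$. The drawn index lies in $W$ with probability at least $c_0/\beta$. By \eqref{eq:loss}, \eqref{eq:size} and Markov's inequality, the round succeeds with probability at least $(c_0/\beta)(1-C\beta^{-1/8})\ge\beta^{-2}$, provided $\beta_*$ is large.

\medskip\noindent\textbf{Step 4: all rounds.}
For large $\beta_*$, each round reduces $\beta$ by a factor of at least four. A sequence of successful rounds therefore removes at most $2\beta_*^{-1/2}m\le c_0m$ points of $I_k$, and the assumptions of Step 3 persist. The initial value $\beta_0$ is at most $2/\alpha$. All rounds succeed with probability at least
\[
\prod_{i\ge0}\beta_0^{-2(7/8)^i}=\beta_0^{-16}\ge(\alpha/2)^{16}.
\]
In that case the final set has $|S|\le\beta_*m$ and $|I_k\cap S|\ge c_0m$. By \eqref{eq:moments}, list decoding then returns a vector within a constant of $\mu_k$ with probability at least $1/2$.

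Perform $\lceil C\alpha^{-17}\rceil$ independent runs for each $m=N2^{-i}$, $0\le i\le\lceil\log_2(1/\alpha)\rceil$. Since $K_o\le1/\alpha$, with probability at least $0.99$ every $\mu_k$ is within a constant of some output. Project each output onto the box $\nabla\psi(\Phi)$ and invert $\nabla\psi$ coordinatewise. Both maps are $1$-Lipschitz. This gives a dictionary of size $M\le C\alpha^{-18}$ with a point within a constant of each $\phi_k$.

Finally, take $R^2$ to be a large constant multiple of $\log(2/\alpha)$, so that the dictionary covers $\theta_o$ and $R^2\ge C\Lambda(M)$. Take the constant in the theorem large enough that $\Delta\ge8R$. Apply Theorem~\ref{thm:prune} with $\delta=0.01$ to the other half of the sample. \qed

\subsection{Details for the Example in Section~\ref{sec:setting}}\label{app:example}

Consider a fit with positive weights and means $m_1,m_2$ within $t/4$ of $0$ and $t$, respectively. The fitted conditional probability $g(x)$ of the second component is increasing, and the assigned component is $\tilde P\propto gP_o$. Let $V=\int(x-m_2)^2g\,dP_o$. For large $t$,
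\[
V\ge g(3t/2)\,(t^2-5t/4)^2\,P_o\{x\ge t^2\}\ge g(3t/2)/2 .
\]
The interval $|x-m_2|\le t/4$ lies in $[t/2,3t/2]$, and its probability is at most $t^{-3/2}+e^{-t^2/8}+2t^{-4}\le2t^{-3/2}$. Splitting the integral at this interval gives
\[
P_og\le2t^{-3/2}g(3t/2)+16t^{-2}V\le5t^{-3/2}V .
\]
Thus $\int(x-m_2)^2\,d\tilde P\ge t^{3/2}/5$. The Donsker--Varadhan inequality with $h(x)=(x-m_2)^2/4$ gives $\kl{\tilde P}{N(m_2,1)}\ge t^{3/2}/20-1$. For one component, convexity gives $\kl{P_o}{N(0,1)}\le1+t^{1/2}/2$.

\end{document}
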